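\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\vmax}{v_{\rm max}}
\newcommand{\Dst}{D_{\rm st}}
\newcommand{\Dsf}{D_{\rm sf}}
\newcommand{\ksf}{\kappa_{\rm sf}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tv}{\tilde{v}}
\newcommand{\xd}{x_{\rm d}}
\newcommand{\xp}{x_{\rm p}}
\newcommand{\xs}{x_{\rm s}}

\title{The Least Gap for Safe and String Stable Connected Cruise Control Behind Perturbed Linear Drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected automated vehicle (CAV) can absorb the speed fluctuations of the human drivers ahead of it, but it needs room to do so.
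In this paper, we determine how much room is needed and how much of it is saved by connectivity.
The CAV has a first-order response lag and observes the nearest $k$ vehicles.
It follows $n$ drivers who obey a known, plant stable, linear delayed car-following model up to additive errors.
It must keep a safe time headway and be head-to-tail string stable in the $L_2$ sense, with a prescribed finite gain from the driver errors.
We minimize its largest gap over all causal controllers, including nonlinear and time-varying ones.
In the limit of small accelerations and errors, with speeds free to cover $[0,\vmax]$, we find the least gap exactly, for every $n$ and $k$, in terms of a Bode-type integral.
For arbitrary motions within the speed limits, the least gap is $\vmax\max\{\beta n-(\beta+H)(k-1),0\}+O(\sqrt n)$, where $H$ is the drivers' time headway and $\beta$ is an explicit measure of their string instability.
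A safety-critical controller attains this for any fixed lag and input bound, and under an explicit parameter condition the remainder is of exact order $\sqrt n$.
Thus, behind string unstable drivers, the gap must grow linearly in $n$ with on-board sensing alone, whereas one link reaching beyond the fraction $\beta/(\beta+H)$ of the chain reduces it to $O(\sqrt n)$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{utomated} vehicles can damp the waves that arise in human-driven traffic~\cite{stern}.
With vehicle-to-everything (V2X) connectivity, a connected automated vehicle (CAV) may also respond to vehicles that its sensors cannot see.
This strategy, called {\em connected cruise control} (CCC), has been studied both analytically~\cite{zhang} and experimentally~\cite{ge}.
Its usual goal is {\em head-to-tail string stability}: the CAV at the tail of a chain should fluctuate no more than the vehicle at the head, even though the drivers in between amplify fluctuations.

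A vehicle that does not copy its predecessor must let its gap vary, which brings in safety.
Control barrier functions~\cite{ames} have been used to certify CCC laws and to equip them with safety filters~\cite{molnar}.
Chen, Orosz and Molnar~\cite{source} examined how string stability, connection architecture and response lag affect safety.
For a family of fixed-gain laws, their safety certificate admits only weak responses to distant vehicles, and no gains at all above a critical lag.
Their safety filter restores safety, and its performance is assessed by simulation.
This raises a question that the study of one family of laws cannot answer: {\em if safety and head-to-tail string stability must both be guaranteed, what can a connected vehicle achieve that no unconnected vehicle can?}
We answer it in terms of the gap that the CAV occupies.

Most known limits on spacing concern linear controllers.
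Bode's integral restricts the string stability of automated platoons~\cite{seiler}, also with time headway and limited communication range~\cite{middleton}, and headway bounds are available for particular laws with delay and several predecessors~\cite{ma}.
In mixed traffic, Wu, Bayen and Mehta~\cite{wu} numerically optimized a linear controller to find how many drivers one vehicle can stabilize under gap constraints, and~\cite{guo} related spacing to penetration for pairs of CAVs.
Korbmacher and Tordeux~\cite{korbmacher} showed that, on a ring of $n$ linear vehicles, one time gap of order $\sqrt n$ suffices for the long-wave stability condition, while noting that shorter waves may remain unstable.
On the nonlinear side, safe and string stable laws have been designed for automated platoons~\cite{theodosis,trakas}.
Farnam and Sarlette~\cite{farnam} proved an impossibility result for homogeneous, sampled, nonlinear controllers that use only relative measurements, which excludes time headway policies.
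To our knowledge, the best spacing over all controllers has not been determined for a CAV behind human drivers, with or without connectivity.

We use the vehicle models and the safety criterion of~\cite{source}, treating departures from the linear driver model as errors with a prescribed finite $L_2$ gain to the CAV.
In this setting, the contributions are as follows.
\begin{itemize}
\item We prove a lower bound on the gap for every causal controller, and show that it is exact in the limit of small accelerations and errors (Theorem~\ref{thm:exact}).
It depends on the connection architecture only through the farthest observed vehicle, and it does not depend on the lag.
\item We construct a safety-critical CCC law that keeps its string stability guarantee when its safety filter intervenes.
The guarantee covers all motions within the speed limits, any known lag and any input bound (Theorem~\ref{thm:design}).
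\item We show that this law has the least possible gap up to $O(\sqrt n)$ behind $n$ drivers (Theorem~\ref{thm:scaling}).
For string unstable drivers, this gives a critical reach of connectivity at which the gap drops from order $n$ to $O(\sqrt n)$.
Under an explicit parameter condition, no amount of information reduces it below order $\sqrt n$.
\end{itemize}

Section~\ref{sec:ccc} describes the vehicles and the controllers.
Section~\ref{sec:req} formulates safety, string stability and the least gap.
Section~\ref{sec:back} collects facts about filters.
Section~\ref{sec:main} presents the results, and Section~\ref{sec:concl} discusses their scope.
The proofs are in the Appendix.

\section{Connected Cruise Control}
\label{sec:ccc}

Vehicle $0$ is the CAV, vehicles $1,\dots,n$ are the human-driven vehicles (HVs) ahead of it, and vehicle $n+1$ is the head of the chain.
Vehicle $i$ has speed $v_i$ and gap $D_i$ to vehicle $i+1$.
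For $1\le i\le n$, we use the delayed optimal velocity model~\cite{bando,source} on the linear branch of its range policy:
\begin{equation}
\begin{split}
\dot D_i&=v_{i+1}-v_i,\qquad \dot v_i(t)=u_i(t-\tau)+d_i(t),\\
u_i&=A\big(\kappa(D_i-\Dst)-v_i\big)+B(v_{i+1}-v_i).
\end{split}
\label{eq:HV}
\end{equation}
Here $A,\kappa>0$ and $B,\tau\ge0$, the standstill distance is $\Dst$, and $H=1/\kappa$ is the drivers' time headway.
The {\em driver error} $d_i$ contains everything that the linear model omits, including saturation.

The CAV responds to its input $u_0$ with lag $\xi>0$:
\begin{equation}
\dot D_0=v_1-v_0,\quad \dot v_0=a_0,\quad \xi\dot a_0=u_0-a_0.
\label{eq:CAV}
\end{equation}
For $t\le0$, all vehicles travel at a fixed speed $v^*\in(0,\vmax)$, and $D_i=\Dst+Hv^*$ for $1\le i\le n$.

\begin{definition}
A {\em scenario} is a collection of locally Lipschitz speeds $v_1,\dots,v_{n+1}:\mathbb R\to[0,\vmax]$ that equal $v^*$ for $t\le0$.
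Its errors $d_i$ are defined by~\eqref{eq:HV}.
It is {\em $\varepsilon$-gentle} if $|\dot v_i|\le\varepsilon$ and $|d_i|\le\varepsilon$ almost everywhere, for all $i\ge1$.
\end{definition}

Gentle scenarios need not stay near one equilibrium.
Their speeds may drift across the whole interval $[0,\vmax]$.

\begin{definition}
A {\em controller of reach $k$}, where $1\le k\le n+1$, consists of an initial gap $D_0(0)$ and a map from scenarios to locally integrable inputs $u_0$.
If two scenarios have the same $v_1,\dots,v_k$ up to time $t$, their inputs must agree almost everywhere up to time $t$.
\end{definition}

Such a controller may use the model parameters and the full history of $v_0,\dots,v_k$, their derivatives, and $D_0,\dots,D_{k-1}$.
No linearity, continuity or time invariance is assumed.
Reach $k=1$ means on-board sensing only, and $k=n+1$ means that the head vehicle is connected.
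The controllers that we construct use only $v_1$, $v_k$ and the CAV's own state.
Hence the results apply to every connection architecture whose farthest observed vehicle is $k$.
We write
\begin{equation}
m=n+1-k
\end{equation}
for the number of vehicles beyond reach.

\section{Safety and Stability Analysis}
\label{sec:req}

Let $\tv_i=v_i-v^*$, and let $x_i(t)=\int_0^t\tv_i$ be the displacement from uniform motion.
Then~\eqref{eq:HV} reads
\begin{equation}
x_i=Tx_{i+1}+Qd_i,\qquad \tv_i=T\tv_{i+1}+Wd_i,
\label{eq:link}
\end{equation}
with the transfer functions
\begin{equation}
\begin{split}
Q(s)&=\frac{1}{s^2+\big((A+B)s+A\kappa\big)e^{-s\tau}},\\
T(s)&=(Bs+A\kappa)e^{-s\tau}Q(s),\qquad W(s)=sQ(s).
\end{split}
\end{equation}
{\em We assume throughout that the drivers are plant stable}, that is, $1/Q$ has no zeros with $\operatorname{Re}s\ge0$.
Direct expansion gives $T(0)=1$, $T'(0)=-H$ and
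\begin{equation}
\begin{split}
|T(\jj\omega)|^2&=1-\frac{A(A+2B-2\kappa)}{(A\kappa)^2}\,\omega^2+O(\omega^4),\\
|W(\jj\omega)|^2&=\frac{\omega^2}{(A\kappa)^2}+O(\omega^4).
\end{split}
\label{eq:low}
\end{equation}
The drivers are {\em string unstable} if $|T(\jj\omega)|>1$ for some $\omega$.

We impose three requirements for all $t\ge0$.
The first is the time headway criterion of~\cite{source}, with safe standstill distance $\Dsf$ and safe time headway $1/\ksf>0$:
\begin{equation}
h:=\ksf(D_0-\Dsf)-v_0\ge0.
\label{eq:safe}
\end{equation}
Since $v_1\ge0$, it gives $\dot D_0\ge-\ksf(D_0-\Dsf)$, and therefore $D_0\ge\Dsf$.
The second limits the gap:
\begin{equation}
D_0-\Dsf\le M.
\label{eq:gap}
\end{equation}
The third is head-to-tail string stability with a fixed {\em error gain} $g\in(0,\infty)$:
\begin{equation}
\|\tv_0\|_t^2\le\|\tv_{n+1}\|_t^2+g^2\sum_{i=1}^n\|d_i\|_t^2,
\label{eq:ss}
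\end{equation}
where $\|y\|_t^2=\int_0^ty^2$.

For a stable linear law and $d_i=0$, \eqref{eq:ss} is the usual condition that the head-to-tail transfer function has modulus at most one.
If the squared modulus is at most $1-c\omega^2/(1+\omega^2)$ with $c>0$, then~\eqref{eq:ss} holds for some finite $g$, because the errors enter through $W$.
Prescribing $g$ limits how strongly driver errors may be passed on to the traffic behind the CAV.

\begin{definition}
The {\em least gap} $M_\infty(n,k)$ is the infimum of all $M$ for which some controller of reach $k$ satisfies~\eqref{eq:safe}--\eqref{eq:ss} in every scenario.
We define $M_\varepsilon(n,k)$ in the same way using only $\varepsilon$-gentle scenarios.
\end{definition}

Clearly $M_\varepsilon\le M_\infty$.
To express these quantities, iterate~\eqref{eq:link}:
\begin{equation}
\tv_k=T^m\tv_{n+1}+\sum_{p=0}^{m-1}T^pWd_{k+p}.
\label{eq:vk}
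\end{equation}
The squared gain from $(\tv_{n+1},gd_k,\dots,gd_n)$ to $\tv_k$ at $s=\jj\omega$ is
\begin{equation}
S_m(\omega)=|T|^{2m}+\frac{|W|^2}{g^2}\sum_{p=0}^{m-1}|T|^{2p}.
\end{equation}
It satisfies
\begin{equation}
S_0=1,\qquad S_{m+1}=|T|^2S_m+|W|^2/g^2.
\label{eq:rec}
\end{equation}
The function $S_m$ is smooth, even and positive, with $S_m(0)=1$.
For $m\ge1$, $\omega^2S_m(\omega)$ has a positive limit as $\omega\to\infty$.
Thus the following integrals, both measured in seconds, converge:
\begin{equation}
\begin{split}
I_m&=\frac1\pi\int_0^\infty\frac{\ln S_m(\omega)}{\omega^2}\,\dd\omega,\\
\beta&=\frac2\pi\int_0^\infty\frac{\ln^+|T(\jj\omega)|}{\omega^2}\,\dd\omega,
\end{split}
\label{eq:integrals}
\end{equation}
where $\ln^+=\max\{\ln,0\}$.
We have $\beta>0$ exactly when the drivers are string unstable.

\section{Background on Minimum-Phase Filters}
\label{sec:back}

A {\em filter} $F$ is convolution with a finite real measure on $\mathbb R$, and is identified with its transfer function.
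We denote its total variation by $\|F\|_1$ and the peak of its frequency response by $\|F\|_\infty$.
It is {\em causal} if the measure is supported in $[0,\infty)$, and {\em regular} if all its absolute moments are finite.
Both properties are preserved by sums, products and exponentials.
The filters $Q$, $T$ and $W$ are causal and regular, because the fundamental solution of a stable retarded equation decays exponentially~\cite{hale}.

We use three elementary facts.
\begin{itemize}
\item[(F1)] If causal filters satisfy $\sum_i|F_i(\jj\omega)|^2\le1$, then $\|\sum_iF_iy_i\|_t^2\le\sum_i\|y_i\|_t^2$ for signals that vanish at negative times.
This follows by truncating the signals at $t$ and applying Plancherel's theorem.
\item[(F2)] If $F$ is causal and regular with $F(0)=0$, then $F/s$ is causal and regular, with value $F'(0)$ at zero.
Its kernel at $t\ge0$ is minus the mass of $F$ on $(t,\infty)$.
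\item[(F3)] If $F$ is regular and $|y(t)-y(t')|\le\alpha(1+|t-t'|)$ for all $t,t'$, then $|Fy-F(0)y|\le C_F\alpha$, where $C_F$ depends only on $F$.
\end{itemize}

The next lemma is a form of Bode's gain--phase relation~\cite{bode}.
Appendix~\ref{app:A} proves it with the regularity that we need.

\begin{lemma}\label{lem:bode}
{\itshape
Let $\mu$ be real, even, Lipschitz and compactly supported, and let $b=\frac2\pi\int_0^\infty\mu$.
There are causal filters $\Psi$ and $\Lambda$ with
\begin{equation}
\operatorname{Re}\Psi(\jj\omega)=\omega^2\mu(\omega),\qquad\Psi(s)=bs-s^2\Lambda(s),
\label{eq:Psi}
\end{equation}
such that $\omega\mapsto\Lambda(\jj\omega)$ has a weak derivative in $L_2$.
If $\mu$ is smooth, both filters are regular.
}
\end{lemma}

Let $\zeta:\mathbb R\to[0,1]$ be smooth, even, compactly supported and equal to one on $[-1,1]$.
For $m\ge1$, take $\Omega$ so large that $S_m\le1$ for $|\omega|\ge\Omega$.
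Apply Lemma~\ref{lem:bode} to $\mu=\zeta(\omega/\Omega)\ln S_m/(2\omega^2)$, and put $E_\Omega=e^\Psi$.
Then $E_\Omega$ and $1/E_\Omega$ are causal and regular, and
\begin{equation}
\begin{gathered}
|E_\Omega|^2=S_m\ \text{ for }|\omega|\le\Omega,\\
S_m\le|E_\Omega|^2\le1\ \text{ for }|\omega|\ge\Omega,\\
E_\Omega(0)=1,\qquad\lim_{\Omega\to\infty}E_\Omega'(0)=I_m.
\end{gathered}
\label{eq:E}
\end{equation}
For $m=0$, these statements hold with $E_\Omega=1$.

\section{Safe and String Stable Connected Cruise Control}
\label{sec:main}

We first find the least gap in gentle traffic.
We then design a controller for arbitrary scenarios and show that it is nearly optimal for long chains.

\subsection{The Least Gap in Gentle Traffic}

\begin{theorem}\label{thm:exact}
{\itshape
Consider~\eqref{eq:HV},~\eqref{eq:CAV} with plant stable drivers, $n\ge1$, $1\le k\le n+1$, $\xi>0$ and $0<g<\infty$.
Let
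\begin{equation}
M_0(n,k)=\vmax\max\Big\{\frac1{\ksf},\ I_m-(k-1)H\Big\}.
\label{eq:M0}
\end{equation}
\begin{itemize}
\item[(a)] For every $\varepsilon>0$, we have $M_\varepsilon(n,k)\ge M_0(n,k)$.
This remains true if a scenario-dependent term $o(t)$ is allowed on the right of~\eqref{eq:ss}.
\item[(b)] For every $M>M_0(n,k)$, there are $\varepsilon>0$ and a controller of reach $k$ that satisfies~\eqref{eq:safe} in all scenarios, and~\eqref{eq:gap},~\eqref{eq:ss} in all $\varepsilon$-gentle ones.
\end{itemize}
Consequently, $M_\varepsilon(n,k)\to M_0(n,k)$ as $\varepsilon\to0$.
}
\end{theorem}

The proof is in Appendix~\ref{app:B}.
For linear time-invariant laws, \eqref{eq:M0} can be understood along the lines of~\cite{seiler,middleton}.
A filter that attenuates $v_k$ sufficiently must delay it by at least $I_m$ on average.
The drivers between vehicle $k$ and the CAV supply the time $(k-1)H$, and the CAV must supply the rest as headway.

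This reasoning does not cover nonlinear controllers, which could keep a large local headway near the current speed and slowly shift their operating point as traffic changes.
Nor does the known optimality of linear controllers for pure $L_2$ gain problems~\cite{khargonekar} apply, since~\eqref{eq:safe} and~\eqref{eq:gap} are pointwise constraints.
We instead build a scenario against each controller.
It is generated by a virtual vehicle whose speed steps up when it is ahead of the CAV and down when it is behind.
This prevents the CAV from having less speed energy than the virtual vehicle, up to a constant.
If $M$ is too small, the same rule keeps the virtual speed within its limits forever.
The rule is related to the optimality condition for taut strings; see~\cite{lifshits} for causal and noncausal energy minimization in a tube.

\begin{remark}
The proof of (a) does not use the third equation of~\eqref{eq:CAV}, so the bound holds for any actuator.
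In the scenarios that it uses, the human gaps stay strictly between $\Dst$ and $\Dst+H\vmax$.
Hence the bound also holds for the saturated range policy of~\cite{source}.
\end{remark}

When one vehicle is beyond reach, the integral has a closed form, derived in Appendix~\ref{app:A}:
\begin{equation}
I_1=\tau-H+\frac{\sqrt{B^2+g^{-2}}-B}{A\kappa}.
\label{eq:I1}
\end{equation}
Table~\ref{tab} evaluates~\eqref{eq:M0} for the three-vehicle chain of~\cite{source}.
With a link to the head vehicle, string stability costs nothing beyond the $50$~m required for safety.
Without it, the cost rises quickly as the error gain is reduced.

\begin{table}[t]
\caption{Least gap in gentle traffic for $n=1$}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Error gain $g$ & $3$ s & $2$ s & $1$ s\\
\midrule
On-board sensing, $M_0(1,1)$ & $50$ m & $67.5$ m & $260$ m\\
With V2X, $M_0(1,2)$ & $50$ m & $50$ m & $50$ m\\
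\bottomrule
\end{tabular}

\vspace{1mm}
{\footnotesize Parameters from~\cite{source}: $A=0.1$~s$^{-1}$, $B=\kappa=\ksf=0.6$~s$^{-1}$,\\ $\tau=0.9$~s, $\vmax=30$~m/s.}
\end{table}

\subsection{Safety-critical CCC}

In harsh traffic, a safety filter has to intervene, and linear string stability analysis no longer applies.
We therefore filter the planned position, in a way that lets us charge every intervention to the driver errors.

Let $\Psi$ be given by Lemma~\ref{lem:bode} for $\mu=\ln^+|T(\jj\omega)|/\omega^2$, so that $b=\beta$.
This $\mu$ is admissible, since it is the positive part of a smooth even function and vanishes for large $|\omega|$.
Define
\begin{equation}
\begin{gathered}
G_m(s)=\frac{e^{-m\Psi(s)}}{1+c_0\sqrt m\,s},\qquad c_0=\frac{\|Q\|_\infty}{g},\\
\Delta=\beta m-(k-1)H,\qquad\Delta^\pm=\max\{\pm\Delta,0\}.
\end{gathered}
\label{eq:Gm}
\end{equation}
The desired displacement $\xd$ is computed from the farthest observed vehicle.
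The safety filter keeps it within a distance $R$ of a delayed copy $\xp$ of the predecessor's displacement:
\begin{equation}
\begin{split}
\xd(t)&=(G_mx_k)(t-\Delta^-),\qquad\xp(t)=x_1(t-\Delta^+),\\
\xs&=\min\big\{\max\{\xd,\xp-R\},\xp+R\big\}.
\end{split}
\label{eq:clamp}
\end{equation}
For a time constant $\sigma>0$, the CAV follows $\xs$ using
\begin{equation}
\begin{split}
u_0&=\big(V(\xs-\hat x)-\hat v\big)/\sigma,\\
\hat v&=v_0+\xi a_0,\qquad\hat x=x_0+\xi\tv_0+\sigma(\hat v-v^*),\\
V(e)&=\min\big\{\max\{v^*+e/\sigma,0\},\vmax\big\}.
\end{split}
\label{eq:law}
\end{equation}

\begin{theorem}\label{thm:design}
{\itshape
For plant stable drivers and $0<g<\infty$, there are constants $C_1,C_2$, depending only on $A,B,\kappa,\tau,g$, with the following property.
For any $n\ge1$, $1\le k\le n+1$ and $\xi,\sigma>0$, set
\begin{equation}
\begin{split}
R&=\vmax\big(C_1\sqrt m+(C_2+c_0)\sqrt{k-1}\big),\\
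\Theta&=\Delta^++2\sigma+\xi,\\
D_0(0)&=\Dsf+\vmax/\ksf+R+\Theta v^*.
\end{split}
\label{eq:R}
\end{equation}
Then, in every scenario, the controller~\eqref{eq:Gm}--\eqref{eq:law} satisfies $0\le v_0\le\vmax$, $|u_0|\le\vmax/\sigma$, and~\eqref{eq:safe}--\eqref{eq:ss} with
\begin{equation}
M=\vmax\big(\Delta^++2\sigma+\xi+1/\ksf\big)+2R.
\label{eq:Mdesign}
\end{equation}
}
\end{theorem}

The proof is in Appendix~\ref{app:C}.
Any positive input bound is met by choosing $\sigma$ large enough.
The lag adds $\xi\vmax$ to the gap and has no critical value.

\begin{remark}
The proofs of safety and of the gap, speed and input bounds use only $0\le v_1\le\vmax$ and $|\xs-\xp|\le R$.
These guarantees therefore survive a wrong driver model or corrupted V2X data.
\end{remark}

\subsection{The Critical Reach of Connectivity}

\begin{theorem}\label{thm:scaling}
{\itshape
Fix plant stable drivers, $0<g<\infty$, and the parameters $\xi,\ksf,v^*,\vmax$.
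\begin{itemize}
\item[(a)] There is $C$ such that, for all $n\ge1$ and $1\le k\le n+1$,
\begin{equation}
\big|M_\infty(n,k)-\vmax\Delta^+\big|\le C\sqrt n,
\end{equation}
where $\Delta^+=\max\{\beta n-(\beta+H)(k-1),0\}$.
\item[(b)] If, in addition,
\begin{equation}
g^2A(A+2B-2\kappa)<1,
\label{eq:cond}
\end{equation}
then there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le k\le n+1$,
\begin{equation}
M_\infty(n,k)\ge\vmax\Delta^++c\sqrt n.
\end{equation}
\end{itemize}
}
\end{theorem}

The proof is in Appendix~\ref{app:D}.
By~\eqref{eq:low}, condition~\eqref{eq:cond} holds for every $g$ if the drivers amplify long waves.
The following is an immediate consequence of the theorem.

\begin{corollary}
{\itshape
In the setting of Theorem~\ref{thm:scaling}, let the drivers be string unstable, and define
\begin{equation}
q_{\rm cr}=\frac{\beta}{\beta+H}.
\end{equation}
If $n\to\infty$ and $k/n\to q<q_{\rm cr}$, then
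\begin{equation}
\frac{M_\infty(n,k)}{n}\to\beta\vmax\Big(1-\frac q{q_{\rm cr}}\Big)>0.
\end{equation}
If $k-1\ge q_{\rm cr}n$, then $M_\infty(n,k)=O(\sqrt n)$, and this order is exact under~\eqref{eq:cond}.
}
\end{corollary}

Thus an unconnected vehicle needs, asymptotically, the length $\beta\vmax$ of road for each driver that it compensates, whatever its controller.
With one sufficiently long link, the length per driver tends to zero.

For the parameters in Table~\ref{tab}, the drivers amplify frequencies between about $0.22$ and $1.13$~rad/s, and~\eqref{eq:cond} holds for $g<10$~s.
Numerical quadrature gives $\beta\approx0.07$~s, so that $\beta\vmax\approx2.1$~m and $q_{\rm cr}\approx0.04$.
Since $\beta$ is small, the linear term dominates only in very long chains.
For short chains, Theorem~\ref{thm:exact} is the more informative result.

\section{Conclusions}
\label{sec:concl}

We studied the least gap that allows a CAV to be both safe and head-to-tail string stable behind perturbed linear drivers, over all causal controllers.
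We found it exactly in the limit of gentle traffic, and up to $O(\sqrt n)$ in arbitrary traffic within the speed limits.
Behind string unstable drivers, connectivity changes the growth of this gap from linear to at most square-root order, and no controller with on-board sensing alone can do the same.

The results have limitations.
The string stability guarantees use a known nominal driver model, and they are weak when the drivers depart strongly from it.
The lower bounds rely on a finite error gain and on a head-to-tail gain of at most one.
They force a persistent violation of~\eqref{eq:ss}, but its rate may be small.
The designs assume a known lag and no communication delay, and the constants multiplying $\sqrt n$ are not optimized.
Nonlinear nominal drivers and the sharp coefficient of $\sqrt n$ remain open.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proofs of Lemma~\ref{lem:bode} and Formula~\eqref{eq:I1}}
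\label{app:A}

For a real, even, Lipschitz, compactly supported $f$, define
\begin{equation}
\lambda_f(t)=\frac2\pi\int_0^\infty f(\omega)\cos\omega t\,\dd\omega,\qquad t\ge0.
\end{equation}
Since $f,f'\in L_2$, we have $(1+t)\lambda_f\in L_2$.
Hence $\lambda_f\in L_1$, and its frequency response has a weak derivative in $L_2$.
By Fourier inversion, the real part of this response is $f$.
For $\operatorname{Re}s>0$, the Laplace transform of $\lambda_f$ is
\begin{equation}
\frac2\pi\int_0^\infty\frac{sf(\omega)}{s^2+\omega^2}\,\dd\omega.
\end{equation}
Let $\Lambda$ and $\Psi$ correspond to $f=\mu$ and $f=\omega^2\mu$.
The identity $s\omega^2/(s^2+\omega^2)=s-s^3/(s^2+\omega^2)$ gives~\eqref{eq:Psi}, which extends to the imaginary axis by continuity.
If $\mu$ is smooth, both kernels decay faster than any power of $t$.
This proves Lemma~\ref{lem:bode}.

For~\eqref{eq:I1}, let $E(s)=(\sqrt{B^2+g^{-2}}\,s+A\kappa)Q(s)$.
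Then $E(0)=1$ and $|E(\jj\omega)|^2=S_1$.
In the closed right half-plane, $E$ is analytic, has no zeros, and is asymptotic to a multiple of $1/s$.
Poisson's formula therefore gives, for $s>0$,
\begin{equation}
\ln E(s)=\frac1\pi\int_0^\infty\frac{s\ln S_1(\omega)}{s^2+\omega^2}\,\dd\omega.
\end{equation}
Dividing by $s$ and letting $s\to0$ yields $I_1=E'(0)$, which is~\eqref{eq:I1}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:B}

\begin{proof}[Proof of (a)]
Suppose that a controller satisfies~\eqref{eq:safe}--\eqref{eq:ss}, with a term $o(t)$ allowed, in all $\varepsilon$-gentle scenarios.

First let the head vehicle accelerate slowly to a speed $v'\in(v^*,\vmax)$ and stay there, with all $d_i=0$.
By (F3), a slow enough ramp gives an $\varepsilon$-gentle scenario.
Since $v_1\to v'$ and $D_0$ is bounded, the time average of $v_0$ tends to $v'$.
Then~\eqref{eq:safe} and~\eqref{eq:gap} give $M\ge v'/\ksf$, and so $M\ge\vmax/\ksf$.

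It remains to exclude $M<\vmax(I_m-(k-1)H)$.
Assume this inequality, which forces $m\ge1$.

{\em Step 1: Filters.}
For $\eta>0$, let $J$ be a filter whose kernel is a smooth probability density supported in $[0,\eta]$.
Set
\begin{equation}
U=\frac{1-e^{-\eta s}}{\eta s},\qquad F=\frac{E_\Omega J}{(1+\eta s)^2},
\end{equation}
and
\begin{equation}
\theta=(T^{k-1}FU)'(0)\ge E_\Omega'(0)-(k-1)H-4\eta.
\end{equation}
For fixed $\eta$ and large $\Omega$, we have $|F|^2\le S_m$ at all frequencies.
This follows from~\eqref{eq:E} and from $(1+\eta^2\omega^2)^{-2}\le S_m$ for large $|\omega|$.
Fix $\eta$ small and then $\Omega$ large, so that also $\theta\vmax>M$.
Fix $\delta$ with
\begin{equation}
0<\delta<\min\{v^*,\vmax-v^*\},\quad M\le\theta(\vmax-2\delta).
\label{eq:delta}
\end{equation}

For $1\le i<k$, let $F_i=T^{k-i}F$ and $N_i=0$.
For the other vehicles, define the frequency responses
\begin{equation}
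\begin{aligned}
F_{k+p}&=\overline{T}^{\,p}S_{m-p}F/S_m,&&0\le p\le m,\\
N_{k+p}&=g^{-2}\,\overline{W}\,\overline{T}^{\,p}F/S_m,&&0\le p<m,
\end{aligned}
\label{eq:Fi}
\end{equation}
where the bar denotes complex conjugation.
These describe the least-energy inputs in~\eqref{eq:vk} that produce a given $\tv_k$.

The response of $J$ is a Schwartz function, regular filters have responses with bounded derivatives of all orders, and the derivatives of $1/S_m$ grow at most polynomially.
Hence all $F_i$ and $N_i$ have real Schwartz kernels.
The filters $F_1,\dots,F_k$ are causal, since $F_k=F$.
Moreover, $F_i(0)=1$, $N_i(0)=0$, and by~\eqref{eq:rec},
\begin{gather}
F_i=TF_{i+1}+WN_i,\qquad1\le i\le n,\label{eq:chain}\\
|F_{n+1}|^2+g^2\sum_{i=1}^n|N_i|^2=\frac{|F|^2}{S_m}\le1.\label{eq:power}
\end{gather}

{\em Step 2: A family of scenarios.}
For $\alpha>0$, call $r:\mathbb R\to[\delta/4,\vmax-\delta/4]$ a {\em staircase} if it equals $v^*$ for $t<0$, is constant on each $[l\eta,(l+1)\eta)$, and jumps by $0$ or $\pm\alpha$ at $l\eta$, $l=0,1,\dots$.
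In this step, the constants in $O(\alpha)$ are independent of $\alpha$, $t$ and the staircase.
Put
\begin{equation}
\tilde r=r-v^*,\quad w=U\tilde r,\quad y_i(t)=\int_{-\infty}^tF_iw.
\end{equation}
The integrands decay rapidly as $t\to-\infty$.
The displacements $y_i$ satisfy the driver equations on all of $\mathbb R$, with errors $N_iw$.
Indeed, \eqref{eq:chain} divided by $Q$ gives the time derivative of these equations, and every term tends to zero as $t\to-\infty$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ for $t\le0$ and $\chi=1$ for $t\ge1$.
Define $x_i=y_i$ for $1\le i\le k$, and $x_i=\chi y_i$ for $i>k$.
All these displacements vanish for $t\le0$.
The errors defined by~\eqref{eq:HV} equal $N_iw$ for $t\ge1+\tau$.
For $t\le1+\tau$, the $y_i$ and their first two derivatives are $O(\alpha)$, because $w$ vanishes at negative times and $|w(t)|\le\alpha(1+t/\eta)$ for $t\ge0$.
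Together with (F3), applied to $F_iU$, $sF_iU$ and $N_iU$, this gives
\begin{equation}
v_i=r+O(\alpha),\quad\dot v_i=O(\alpha),\quad d_i=O(\alpha)
\end{equation}
for $i\ge1$.
By~\eqref{eq:HV}, also $D_i=\Dst+Hr+O(\alpha)$.
For small $\alpha$, every staircase therefore defines an $\varepsilon$-gentle scenario.

Applying (F2) and (F3) to $(F_1U-1)/s$ gives
\begin{equation}
x_1(t)=\int_0^t\tilde r+\theta\tilde r(t)+O(\alpha).
\end{equation}
Define the lead of a virtual vehicle of speed $r$ over the CAV by
\begin{equation}
Z(t)=D_0(0)-\Dsf+\theta(\delta-v^*)+\int_0^t(r-v_0).
\end{equation}
Since $D_0=D_0(0)+x_1-x_0$, we obtain
\begin{equation}
Z=D_0-\Dsf+\theta(\delta-r)+O(\alpha).
\label{eq:Z}
\end{equation}
Now fix $\alpha<\delta/4$ so small that the scenarios are $\varepsilon$-gentle and the error term in~\eqref{eq:Z} is less than $\theta\delta/2$ in modulus.
By $0\le D_0-\Dsf\le M$ and~\eqref{eq:delta}, $Z$ is bounded and, for every staircase,
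\begin{equation}
\begin{split}
r(t)\le\delta/2&\implies Z(t)>0,\\
r(t)\ge\vmax-\delta/2&\implies Z(t)<0.
\end{split}
\label{eq:signs}
\end{equation}

{\em Step 3: Choice of the staircase.}
Suppose that $r$ has been chosen for $t<l\eta$.
Since $F_1,\dots,F_k$ are causal, this determines $v_1,\dots,v_k$ up to time $l\eta$.
The controller has reach $k$, so $Z(l\eta)$ is the same for all continuations of the staircase.
Let $r$ jump by $+\alpha$ at $l\eta$ if $Z(l\eta)\ge0$, and by $-\alpha$ otherwise.
Applying~\eqref{eq:signs} to the constant continuation shows that the new value lies in $[\delta/4,\vmax-\delta/4]$.

Induction gives a staircase whose jumps $\alpha_l$ satisfy
\begin{equation}
|\alpha_l|=\alpha,\qquad\alpha_lZ(l\eta)\ge0\qquad\text{for all }l\ge0.
\label{eq:rule}
\end{equation}
We now apply Step~2 to this complete staircase and obtain one fixed scenario.
The vehicles $i>k$ depend on future values of $r$, but this causes no circularity, since the controller does not observe them.

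{\em Step 4: Energy comparison.}
Here $O(1)$ means bounded in $t$.
Convexity gives $\tv_0^2\ge\tilde r^2-2\tilde r\dot Z$.
Integrating by parts and using~\eqref{eq:rule},
\begin{equation}
\begin{split}
\|\tv_0\|_t^2&\ge\|\tilde r\|_t^2-2\tilde r(t)Z(t)+2\sum_{l\eta\le t}\alpha_lZ(l\eta)\\
&\ge\|\tilde r\|_t^2-O(1).
\end{split}
\label{eq:en1}
\end{equation}
On each interval of length $\eta$, the signal $w$ moves linearly between consecutive values $r',r''$ of $\tilde r$.
Its mean square there is $(r'^2+r''^2)/2-\alpha^2/6$.
Therefore
\begin{equation}
\|w\|_t^2=\|\tilde r\|_t^2-\alpha^2t/6+O(1).
\label{eq:en2}
\end{equation}

Finally, replace $w$ by its restriction to $[0,t]$.
Because $w$ is bounded and the kernels are Schwartz functions, this changes $F_{n+1}w$ and $N_iw$ at time $t'\le t$ by at most a constant times $(1+t-t')^{-2}$.
Their energies on $[0,t]$ thus change by $O(1)$, and the cutoff $\chi$ contributes another $O(1)$.
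Plancherel's theorem and~\eqref{eq:power} yield
\begin{equation}
\|\tv_{n+1}\|_t^2+g^2\sum_{i=1}^n\|d_i\|_t^2\le\|w\|_t^2+O(1).
\label{eq:en3}
\end{equation}
By~\eqref{eq:en1}--\eqref{eq:en3}, the left side of~\eqref{eq:ss} exceeds the right side by at least $\alpha^2t/6-O(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $\theta>M_0/\vmax$ and $\delta>0$ with $\theta\vmax+2\delta\le M$.
By~\eqref{eq:E}, we can take $\Omega$ so large that
\begin{equation}
2\eta:=\theta+(k-1)H-E_\Omega'(0)>0.
\end{equation}
Set $D_0(0)=\Dsf+\theta v^*+\delta$, and consider the nominal input
\begin{equation}
u_{\rm d}=s(1+\xi s)G\,\tv_k,\qquad G=\frac1{E_\Omega(1+\eta s)^2}.
\end{equation}
The filters $G$, $sG$ and $s(1+\xi s)G$ are causal and regular.
With $u_0=u_{\rm d}$, we have $\tv_0=G\tv_k$.
Since $|G|^2S_m\le1$, \eqref{eq:vk} and (F1) give~\eqref{eq:ss}.

We have $(T^{k-1}-G)'(0)=\theta$.
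In an $\varepsilon$-gentle scenario, (F2) and (F3) therefore give
\begin{equation}
\begin{split}
D_0-D_0(0)&=\frac{T^{k-1}-G}{s}\,\tv_k+\sum_{i=1}^{k-1}T^{i-1}Qd_i\\
&=\theta\tv_k+O(\varepsilon).
\end{split}
\end{equation}
Likewise, $v_0-v_k$, $v_1-v_k$, $a_0$ and $u_{\rm d}$ are $O(\varepsilon)$.
Thus $D_0-\Dsf=\theta v_k+\delta+O(\varepsilon)$.
As $\theta>1/\ksf$, we get~\eqref{eq:gap} and $h\ge\ksf\delta/2$ for small $\varepsilon$.

For safety in all scenarios, we add the safety filter of~\cite{source}.
With $\gamma,\gamma_{\rm e}>0$, it is $u_0=\min\{u_{\rm d},u_{\rm s}\}$, where
\begin{equation}
u_{\rm s}=a_0+\xi\big(\ksf(\dot v_1-a_0)+(\gamma+\gamma_{\rm e})\dot h+\gamma\gamma_{\rm e}h\big)
\end{equation}
and $\dot h=\ksf(v_1-v_0)-a_0$.
The closed loop is globally Lipschitz in the state, so it has a unique global solution.
The inequality $u_0\le u_{\rm s}$ says that $h_{\rm e}=\dot h+\gamma h$ satisfies $\dot h_{\rm e}\ge-\gamma_{\rm e}h_{\rm e}$.
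Both $h_{\rm e}$ and $h$ are initially positive, so they remain nonnegative.

Along the nominal motion in a gentle scenario, $u_{\rm s}-u_{\rm d}\ge\xi\gamma\gamma_{\rm e}\ksf\delta/2-O(\varepsilon)$, which is positive for small $\varepsilon$.
The filter then never intervenes, and~\eqref{eq:gap},~\eqref{eq:ss} are retained.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}
\label{app:C}

We need two approximations by pure delays.
The first uses the Carlson--Beurling method, which is standard for powers of Fourier multipliers~\cite{brenner}.

\begin{lemma}\label{lem:hidden}
{\itshape
We have $|G_m|^2S_m\le1$.
There is $C_1$, independent of $m$, such that in every scenario
\begin{equation}
|(G_mx_k)(t)-x_k(t-\beta m)|\le C_1\sqrt m\,\vmax.
\end{equation}
}
\end{lemma}

\begin{proof}
The case $m=0$ is trivial, so let $m\ge1$.
The first claim follows from $|e^\Psi|=\max\{1,|T|\}$ and
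\begin{equation}
S_m\le\max\{1,|T|\}^{2m}(1+mc_0^2\omega^2).
\end{equation}
Write $K=1/(1+\jj c_0\sqrt m\,\omega)$ and $X=e^{-m\omega^2\Lambda(\jj\omega)}$.
By~\eqref{eq:Psi}, $G_m=e^{-\beta ms}KX$ at $s=\jj\omega$, and so
\begin{equation}
\begin{gathered}
\frac{G_m-e^{-\beta ms}}{s}=e^{-\beta ms}\big(\phi-c_0\sqrt m\,K\big),\\
\phi=\frac{K(X-1)}{\jj\omega}.
\end{gathered}
\label{eq:split}
\end{equation}
Below, primes denote derivatives in $\omega$, and $C$ is independent of $m$.
The exponent of $X$ has nonpositive real part and $\Lambda$ is bounded.
Hence $|X|\le1$ and $|X-1|\le C\min\{1,m\omega^2\}$.
It follows that $\int|\phi|^2\le Cm^{1/2}$.
Since $|(K/\omega)'|\le2/\omega^2$,
\begin{equation}
|\phi'|\le\frac{2|X-1|}{\omega^2}+2m|K\Lambda|+m|\omega K||\Lambda'|.
\end{equation}
We have $\int|K|^2=\pi/(c_0\sqrt m)$, $|\omega K|\le1/(c_0\sqrt m)$ and $\Lambda'\in L_2$.
The squares of the three terms thus have integrals at most $Cm^{3/2}$, $Cm^{3/2}$ and $Cm$.

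Let $f$ be the inverse Fourier transform of $\phi$.
The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}
\Big(\int|f|\Big)^2\le\frac\pi{\sqrt m}\int(m+t^2)|f(t)|^2\,\dd t\le Cm.
\end{equation}
Since $\|K\|_1=1$, the right side of the first equation in~\eqref{eq:split} has a kernel of $L_1$ norm at most $C_1\sqrt m$.
This kernel is the step response of $G_m-e^{-\beta ms}$.
Indeed, the two have the same distributional derivative, and their constant difference is zero because one is integrable and the other vanishes for $t<0$.
Convolving with $\tv_k$, which satisfies $|\tv_k|\le\vmax$, proves the lemma.
\end{proof}

The second lemma compares the chain with Newell's model, in which each trajectory is a shifted copy of the preceding one~\cite{newell}.
Its square root comes from the averaging argument behind Landau's inequality~\cite{landau}.

\begin{lemma}\label{lem:visible}
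{\itshape
Let $l=k-1$.
There is $C_2$, independent of $l$, such that every scenario has a signal $z$, vanishing for $t\le0$, with
\begin{equation}
\begin{gathered}
|x_1(t)-x_k(t-lH)|\le C_2\sqrt l\,\vmax+|z(t)|,\\
\|z\|_t^2\le l\|Q\|_\infty^2\sum_{i=1}^l\|d_i\|_t^2.
\end{gathered}
\label{eq:visible}
\end{equation}
}
\end{lemma}

\begin{proof}
For $l=0$, take $z=0$.
Otherwise, let $\Gamma=(T-e^{-Hs})/s^2$.
Since $T(0)=1$ and $T'(0)=-H$, two applications of (F2) show that $\Gamma$ is a causal filter.
By~\eqref{eq:link},
\begin{equation}
x_i(t)-x_{i+1}(t-H)=\frac{\dd}{\dd t}(\Gamma\tv_{i+1})(t)+(Qd_i)(t).
\end{equation}
Delay this identity by $(i-1)H$ and sum over $1\le i\le l$.
Then $e(t)=x_1(t)-x_k(t-lH)$ takes the form $e=\dot y+z_0$, where $|y|\le l\|\Gamma\|_1\vmax$.
By (F1), $z_0$ satisfies the energy bound in~\eqref{eq:visible}.
The speed limits also give $|\dot e|\le\vmax$.

Let $z(t)$ be the average of $z_0$ over $[t-L,t]$, so that $\|z\|_t\le\|z_0\|_t$.
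Comparing $e(t)$ with its own average over this interval,
\begin{equation}
|e(t)|\le\frac{L\vmax}2+\frac{2l\|\Gamma\|_1\vmax}{L}+|z(t)|.
\end{equation}
The choice $L=2\sqrt{l\|\Gamma\|_1}$ gives $C_2=2\sqrt{\|\Gamma\|_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Abbreviate $V=V(\xs-\hat x)$.
From~\eqref{eq:CAV} and~\eqref{eq:law},
\begin{equation}
\dot{\hat x}=V-v^*,\quad\sigma\dot{\hat v}=V-\hat v,\quad\xi\dot v_0=\hat v-v_0,
\label{eq:cascade}
\end{equation}
with $\hat x(0)=0$ and $\hat v(0)=v_0(0)=v^*$.
This system is globally Lipschitz.
Since $V\in[0,\vmax]$, both $\hat v$ and $v_0$ stay in $[0,\vmax]$, and $|u_0|\le\vmax/\sigma$.

{\em Safety and gap.}
Let $\mathcal V=[-v^*,\vmax-v^*]$.
If $\xp-\hat x\ge R+\sigma(\vmax-v^*)$, then $V=\vmax$, so $\xp-\hat x$ cannot increase.
If $\xp-\hat x\le-R-\sigma v^*$, then $V=0$, so it cannot decrease.
Hence $\xp-\hat x\in[-R,R]+\sigma\mathcal V$.
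Also, $x_1-\xp\in\Delta^+\mathcal V$ and $\hat x-x_0\in(\xi+\sigma)\mathcal V$.
Adding these inclusions gives
\begin{equation}
D_0-D_0(0)=x_1-x_0\in[-R,R]+\Theta\mathcal V.
\end{equation}
By~\eqref{eq:R} and~\eqref{eq:Mdesign}, this means $\vmax/\ksf\le D_0-\Dsf\le M$, which proves~\eqref{eq:safe} and~\eqref{eq:gap}.

{\em String stability.}
By~\eqref{eq:vk}, (F1) and Lemma~\ref{lem:hidden},
\begin{equation}
\|\dot x_{\rm d}\|_t^2\le\|\tv_{n+1}\|_t^2+g^2\sum_{i=k}^n\|d_i\|_t^2.
\label{eq:far}
\end{equation}
Since $\Delta^-+\beta m=\Delta^++(k-1)H$, Lemmas~\ref{lem:hidden} and~\ref{lem:visible} give
\begin{equation}
|\xd(t)-\xp(t)|\le R-c_0\sqrt{k-1}\,\vmax+|z(t-\Delta^+)|.
\end{equation}
Let $\mathcal I_t$ be the set of times in $[0,t]$ at which the safety filter intervenes, that is, $|\xd-\xp|>R$.
It is empty if $k=1$.
If $k>1$, Chebyshev's inequality and $c_0=\|Q\|_\infty/g$ bound its measure:
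\begin{equation}
\vmax^2|\mathcal I_t|\le\frac{\|z\|_t^2}{c_0^2(k-1)}\le g^2\sum_{i=1}^{k-1}\|d_i\|_t^2.
\label{eq:near}
\end{equation}
Outside $\mathcal I_t$, we have $\xs=\xd$, so their derivatives agree almost everywhere there.
On $\mathcal I_t$, we have $|\dot x_{\rm s}|=|\dot x_{\rm p}|\le\vmax$.
Adding~\eqref{eq:far} and~\eqref{eq:near} shows that $\|\dot x_{\rm s}\|_t^2$ is at most the right side of~\eqref{eq:ss}.

Finally, let $P(e)=\int_0^e(V(e')-v^*)\,\dd e'$, which is nonnegative.
Almost everywhere,
\begin{equation}
\dot x_{\rm s}^2-\dot{\hat x}^2\ge2\dot{\hat x}(\dot x_{\rm s}-\dot{\hat x})=2\frac{\dd}{\dd t}P(\xs-\hat x).
\end{equation}
Since $\xs(0)=\hat x(0)$, integration gives $\|\dot{\hat x}\|_t\le\|\dot x_{\rm s}\|_t$.
By~\eqref{eq:cascade}, $\tv_0$ is obtained from $\dot{\hat x}$ by the filter $1/((1+\sigma s)(1+\xi s))$.
Hence $\|\tv_0\|_t\le\|\dot{\hat x}\|_t$, and~\eqref{eq:ss} follows.
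\end{proof}

\subsection{Proof of Theorem~\ref{thm:scaling}}
\label{app:D}

\begin{proof}
Here $c,C>0$ are independent of $n,k,m$ and may change from line to line.
Theorem~\ref{thm:design}, with any fixed $\sigma$, gives the upper bound in (a).

{\em Step 1: Estimates of $I_m$.}
Let $m\ge1$, and put
\begin{equation}
\rho=|T|^2,\quad\nu=\frac{|W|^2}{g^2},\quad\hat S_m=\frac{S_m}{\max\{1,\rho\}^m}.
\end{equation}
By~\eqref{eq:integrals},
\begin{equation}
I_m-\beta m=\frac1\pi\int_0^\infty\frac{\ln\hat S_m}{\omega^2}\,\dd\omega,
\label{eq:diff}
\end{equation}
where
\begin{equation}
\hat S_m=\begin{cases}
1+\nu\sum_{p=1}^m\rho^{-p},&\rho\ge1,\\[1mm]
1+(\rho+\nu-1)\sum_{p=0}^{m-1}\rho^p,&\rho<1.
\end{cases}
\label{eq:cases}
\end{equation}
By~\eqref{eq:low}, there is $\omega_0>0$ such that $\nu\ge c\omega^2$ and $|\ln\rho|\le C\omega^2$ on $[0,\omega_0]$.
At every frequency, $\hat S_m\ge\min\{1,\nu\}$.
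The frequencies $\omega\ge\omega_0$ therefore contribute at least $-C$ to~\eqref{eq:diff}.

On $[0,\omega_0]$, we have $\hat S_m\ge1$ wherever $\rho\ge1$.
Wherever $\rho<1$,
\begin{equation}
\hat S_m=\rho^m+(1-\rho^m)\frac{\nu}{1-\rho}\ge\max\{\rho^m,c\}.
\end{equation}
Thus $\ln\hat S_m\ge-C\min\{m\omega^2,1\}$ on $[0,\omega_0]$, and
\begin{equation}
I_m\ge\beta m-C\sqrt m.
\end{equation}
This also holds for $m=0$.
With Theorem~\ref{thm:exact}(a) and $M_\infty\ge0$, it proves the lower bound in (a).

Now assume~\eqref{eq:cond}.
By~\eqref{eq:low}, we may decrease $\omega_0$ so that $\rho+\nu-1\ge c\omega^2$ on $[0,\omega_0]$.
Both cases of~\eqref{eq:cases} then give
\begin{equation}
S_m\ge\hat S_m\ge1+cm\omega^2e^{-Cm\omega^2},\quad0\le\omega\le\omega_0.
\label{eq:bump}
\end{equation}
The integrand of~\eqref{eq:diff} is now nonnegative on $[0,\omega_0]$, and at least $cm$ on $[0,\omega_0/\sqrt m]$.
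Hence $I_m\ge\beta m+c\sqrt m-C$.
If $\Delta>0$, then $m>nH/(\beta+H)$, and Theorem~\ref{thm:exact}(a) proves (b) in this case.

{\em Step 2: A bound for every reach.}
For $\Delta\le0$, it suffices to prove $M_\infty\ge c\sqrt n$.
Let $\omega=n^{-1/2}\le\omega_0$, and evaluate all responses at this frequency.
By~\eqref{eq:bump}, $S_n\ge1+c$.
Define the complex numbers
\begin{equation}
f_{1+p}=\overline T^{\,p}S_{n-p}/S_n,\qquad0\le p\le n,
\end{equation}
as in~\eqref{eq:Fi} with $k=1$ and $F=1$.
By~\eqref{eq:rec}, $S_n\ge\rho^pS_{n-p}$.
Also $S_n\ge S_{n-p}$, because $S_{i+1}-S_i=(\rho+\nu-1)\rho^i\ge0$.
The geometric mean of these two inequalities gives $|f_i|\le1$.

With $a=\frac12\min\{v^*,\vmax-v^*\}$ and the cutoff $\chi$ of Appendix~\ref{app:B}, set
\begin{equation}
x_i(t)=\chi(t/t_1)\,\frac a\omega\operatorname{Im}\big(f_ie^{\jj\omega t}\big),\quad1\le i\le n+1.
\end{equation}
For large $t_1$, we have $|\tv_i|\le2a$, so this is a scenario.
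For $t\ge t_1+\tau$, the signals $\tv_i$ and $d_i$ with $i\ge1$ are sinusoidal, and $\tv_1=a\cos\omega t$.
By the identities in~\eqref{eq:chain} and~\eqref{eq:power}, the right side of~\eqref{eq:ss} equals $a^2t/(2S_n)+O(1)$.

For a controller satisfying~\eqref{eq:safe}--\eqref{eq:ss}, the Cauchy--Schwarz inequality therefore gives, as $t\to\infty$,
\begin{equation}
\frac1t\int_0^t\tv_0(t')\cos\omega t'\,\dd t'\le\frac a{2\sqrt{S_n}}+o(1).
\end{equation}
On the other hand, $\tv_0=\tv_1-\dot D_0$ and $0\le D_0-\Dsf\le M$.
Integration by parts shows that the left side is at least $a/2-\omega M+o(1)$.
Hence
\begin{equation}
M\ge\frac a2\big(1-S_n^{-1/2}\big)\sqrt n\ge c\sqrt n.
\end{equation}
This completes the proof.
Step~2 does not use causality, so its bound also holds for a CAV that knows the entire future.
\end{proof}

\end{document}
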